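# Width, depth and initialization reconciled: SGD on deep sine networks attains the law of robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

By the law of robustness of Bubeck and Sellke, a model with $p$ parameters that fits $n$ noisy labels in dimension $d$ has Lipschitz constant at least $\sqrt{nd/p}$, up to logarithms. We prove that ordinary training of a deep network can reach this bound. We consider fully connected sine networks of any fixed depth $L\ge3$ and width $m\ge d$, with Gaussian initialization, and train all hidden layers by plain SGD on the hinge loss. When the output scale $\gamma$ is small but exceeds $\sqrt{n/p}+1/\sqrt d$ by a polylogarithmic factor, SGD reaches zero loss in one epoch. The trained network has perturbation stability $\widetilde\Theta(\gamma)$ and Lipschitz constant $\widetilde\Theta(\gamma\sqrt d)$. Thus width has no effect on robustness at a fixed scale, while at the smallest admissible scale it helps as much as the law allows. In particular, width $\sqrt{nd}$ gives a polylogarithmic Lipschitz constant, for which two-layer networks need width nearly $n$.

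## 1 Introduction

Small changes to the input can change the prediction of a trained neural network (Szegedy et al., 2014), and the role of model size in this is disputed. Madry et al. (2018) observe that robust training needs large models. Wu et al. (2021) and Huang et al. (2021) give bounds that deteriorate with width and depth. Bubeck and Sellke (2021) prove that many parameters are *necessary* for a smooth fit of noisy data.

Zhu et al. (2022) propose to reconcile these views by studying width, depth and initialization together. They use the first of the following two measures.

**Definition 1** (*perturbation stability and Lipschitz constant*). Let $x$ follow the data distribution and let $\hat x$ be uniform in the ball of radius $\epsilon$ around $x$. For a differentiable $f:\mathbb R^d\to\mathbb R$,
$$\mathscr P(f,\epsilon)=\mathbb E_{x,\hat x}\big|\nabla f(x)^\top(x-\hat x)\big|,\qquad \mathrm{Lip}(f)=\sup_{\|x\|\le1}\|\nabla f(x)\|.$$

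They bound $\mathscr P$ from above for deep networks in lazy training, and for two-layer networks early in non-lazy training. They leave deep networks beyond lazy training open. The question behind their work also remains:

> *Does training a deep network turn its parameters into robustness at the rate the law permits, and from which initialization?*

We answer it, up to logarithms, for networks with sine activation (Table 1).

**Table 1.** The trained network at two output scales, up to logarithms. Here $p\asymp m^2$ and $n\lesssim p\lesssim nd$.

| Output scale $\gamma$ | $\mathscr P(f,\epsilon)/\epsilon$ | $\mathrm{Lip}(f)$ | Relative change of the weights |
|---|---|---|---|
| independent of $m$ | $\gamma$ | $\gamma\sqrt d$ | $\gamma^{-1}\sqrt{n/p}$ |
| $\sqrt{n/p}$ | $\sqrt{n/p}$ | $\sqrt{nd/p}$ (optimal) | $1$ |

All entries are two-sided estimates and hold at the end of training.

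- **Initialization** decides whether width helps. At a fixed output scale, a wider network is lazier and no more robust.
- **Width** gives the optimal Lipschitz constant once the output scale shrinks like $\sqrt{n/p}$. No adversarial training or regularization is needed.
- **Depth** helps by a polynomial factor. From three layers on, SGD reaches $\sqrt{nd}/m$, whereas two-layer networks of the same width cannot beat $\sqrt{n/m}$.

**Notations:** $\|\cdot\|$ is the Euclidean norm for vectors, including tuples of weights, and the spectral norm for single matrices. The largest absolute entry is $\|\cdot\|_{\max}$, and $\circ$ is the entrywise product. The symbols $\lesssim$ and $\asymp$ hide constants. The symbols $\widetilde O$ and $\widetilde\Theta$ also hide powers of $\lambda:=\log d$.

## 2 Related work

**The law of robustness:** Bubeck et al. (2021) conjectured the trade-off $\sqrt{n/m}$ for two-layer networks. They also asked how it extends to more layers and how it interacts with training algorithms. Bubeck and Sellke (2021) proved the lower bound for general models with polynomially bounded weights, and matched it with sums of bump functions. Shmalo (2026) removed the weight bound for two-layer piecewise linear networks. Bombari et al. (2023) obtained the rate $\sqrt{nd/p}$ for a linearized two-layer model, for the gradient at a random test point. Dohmatob and Bietti (2022) compare average robustness across two-layer regimes. Vardi et al. (2022) show that gradient flow can select non-robust two-layer networks. For deep ReLU networks, Dirksen et al. (2025) determine the Lipschitz constant at initialization.

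**Memorization and lazy training:** The output scale controls laziness (Chizat et al., 2019). For two layers, Montanari and Urbani (2025) predict a threshold on this scale for fitting noise, using dynamical mean field theory. Bombari et al. (2022) show that deep networks with about $\sqrt n$ neurons can be trained to memorize $n$ points. Daniely (2020) shows that one gradient step makes a two-layer network memorize a nearly optimal number of random labels. Our one-epoch argument is close in spirit to his.

**Techniques:** Sine networks with a large initialization gain were popularized by Sitzmann et al. (2020). Lemma 1 is a rigorous version, for such networks, of the independence assumptions of signal propagation theory (Schoenholz et al., 2017). Its Taylor expansion is a standard device in the study of bounded independence (Kane et al., 2010). Comparing runs that differ in one sample comes from stability theory (Hardt et al., 2016). Controlling a random matrix product through trace moments follows Huang et al. (2022).

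## 3 Problem setting

Fix a depth $L\ge3$ and a number $K\ge1$. Constants and exponents of logarithms may depend on $L$ and $K$, and $d$ is large.

**Assumption 1.** The inputs $x_1,\dots,x_n$ are independent and uniform on the unit sphere of $\mathbb R^d$. The labels $y_i\in\{\pm1\}$ are independent of the inputs. Both $n$ and the width $m$ lie in $[d,d^K]$.

**Remark:** With uniformly random signs, these are the generic data of Bubeck et al. (2021).

### 3.1 Network

With gain $\omega=\lambda^3$, the network is
$$h_0=\sqrt{d/m}\;x,\qquad z_l=\omega W_lh_{l-1},\qquad h_l=\frac{\sin z_l}{\sqrt m}\quad(1\le l<L),\qquad f(x;\theta)=\gamma\,a^\top h_{L-1}.\tag{1}$$
Here $W_1\in\mathbb R^{m\times d}$ and $W_l\in\mathbb R^{m\times m}$ for $l\ge2$. The trained weights are $\theta=(W_1,\dots,W_{L-1})$, so $p=md+(L-2)m^2\asymp m^2$.

**Initialization:** All entries are independent. Those of $W_1$ are $\mathcal N(0,m/d)$, and those of $a,W_2,\dots,W_{L-1}$ are $\mathcal N(0,1)$. In terms of the matrices $\omega W_l/\sqrt m$ and the input $\sqrt d\,x$, this is LeCun initialization with gain $\omega$.

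**Training:** With the hinge loss $\ell(s)=\max\{0,1-s\}$, SGD performs
$$\theta_k=\theta_{k-1}-\gamma^{-2}\,\nabla_\theta\,\ell\big(y_{i_k}f(x_{i_k};\theta_{k-1})\big).\tag{2}$$
The first epoch has $i_k=k$, and later indices are arbitrary. The factor $\gamma^{-2}$ is the usual scaling of the step size (Chizat et al., 2019).

### 3.2 The benchmark for robustness

We compare with the following special case of the theorem of Bubeck and Sellke (2021). Consider a class of functions with $p$ parameters, whose parameter set has diameter $d^{O(1)}$ and whose parametrization is $d^{O(1)}$-Lipschitz in the supremum norm. Under Assumption 1 with uniformly random labels, with high probability, every member $f$ with mean squared training error at most $1/2$ satisfies
$$\mathrm{Lip}(f)\gtrsim\sqrt{\frac{nd}{p\log d}}.\tag{3}$$
Clipping outputs to $[-1,1]$ shows that (3) applies whenever $y_if(x_i)\ge1$ for all $i$. In that case also $\mathrm{Lip}(f)\ge1$, since both labels occur.

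## 4 Main results

Define the critical scale $\gamma_\star=\max\{\sqrt n/m,\ 1/\sqrt d\}$. For a sufficiently large constant $C_0$, we consider output scales with
$$\lambda^{C_0}\gamma_\star\le\gamma\le\lambda^{-C_0}.\tag{4}$$
This range is nonempty as soon as $m\ge\lambda^{2C_0}\sqrt n$, that is, once $p$ exceeds $n$ by a polylogarithmic factor. We write $f_n=f(\cdot\,;\theta_n)$.

### 4.1 Convergence and perturbation stability

Let $\kappa=\|\theta_n-\theta_0\|/\|\theta_0\|$. Up to constants, this is the lazy training ratio of Zhu et al. (2022).

**Theorem 1.** *Under Assumption 1 and (4), the following hold with probability at least $1-d^{-10}$.*

*(a) $y_if_n(x_i)>1$ for every $i$. Hence the loss is zero and $\theta_k=\theta_n$ for all $k\ge n$.*

*(b) $\mathscr P(f_n,\epsilon)/\epsilon\asymp\gamma\,\omega^{L-1}$.*

*(c) $\kappa=\widetilde\Theta\big(\gamma^{-1}\sqrt{n/p}\big)$.*

The proof is in Appendix B.

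**Remark:** Parts (b) and (c) give $\kappa\cdot\mathscr P(f_n,\epsilon)/\epsilon=\widetilde\Theta(\sqrt{n/p})$. For a given network, every gain in laziness therefore costs the same factor in robustness.

When $p\lesssim nd$ and $\gamma$ is at the lower end of (4), the weights travel a distance $\widetilde\Theta(m)$. The usual linearization argument uses a Hessian bound of order $m^{-1/2}$ (Liu et al., 2020) and covers only distances below $\sqrt m$.

### 4.2 The Lipschitz constant of the trained network

**Theorem 2.** *Under Assumption 1 and (4), with probability at least $1-d^{-10}$,*
$$\mathrm{Lip}(f_n)=\widetilde\Theta\big(\gamma\sqrt d\big).$$

The proof is in Appendix C. The smallest scale in (4) gives our main conclusion.

**Corollary 1.** *Let Assumption 1 hold, let $m\ge\lambda^{2C_0}\sqrt n$, and take $\gamma=\lambda^{C_0}\gamma_\star$. With probability at least $1-2d^{-10}$, SGD reaches zero loss in one epoch, and*
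$$\mathrm{Lip}(f_n)=\widetilde O\Big(1+\sqrt{\frac{nd}{p}}\Big).$$
*For uniformly random labels, this is optimal up to logarithms among all models covered by (3).*

**Remark:** At $m=\lceil\sqrt{nd}\rceil$ the Lipschitz constant is polylogarithmic. A two-layer network with the same number of neurons has $O(md)$ parameters. By (3), its Lipschitz constant is at least of order $(n/d)^{1/4}/\sqrt{\log d}$.

**Comparison with previous work:** Table 2 lists the closest upper bounds. None of them controls the worst case over inputs for a trained deep network at the rate of the law.

**Table 2.** Upper bounds related to the law of robustness.

| Work | Model | Obtained by | Result |
|---|---|---|---|
| Bubeck et al. (2021) | two-layer ReLU | construction | $\mathrm{Lip}=\widetilde O(n/m)$ |
| Bubeck and Sellke (2021) | bump functions | construction | $\mathrm{Lip}=\widetilde O(\sqrt{nd/p})$ |
| Zhu et al. (2022) | deep ReLU | lazy training | upper bound on $\mathscr P$ |
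| Bombari et al. (2023) | linearized two-layer | least squares | gradient at a random point |
| Corollary 1 | deep sine | SGD | $\mathrm{Lip}=\widetilde O(1+\sqrt{nd/p})$ |

**Proof idea:** Multiplying the spectral norms of the layers gives only $\widetilde O(\gamma\sqrt m)$, which at the critical scale is the two-layer rate. The improvement takes three steps.

1. On a fresh input, the pre-activations of all layers behave like independent uniform angles. This holds for every $\theta$ in a large convex set around the initialization.
2. SGD steps are therefore spread over about $p$ directions. We deduce that the derivative of $\theta_n$, with respect to the data and the initial square layers, has bounded spectral norm.
3. The trained weights then inherit enough Gaussian concentration to control exponentially many test inputs at once.

## 5 Conclusions

For deep sine networks, the over-parameterization that is necessary for robustness is also sufficient, and SGD finds the robust solution. Whether width helps is decided by the output scale. The same architecture shows no benefit from width at a fixed scale and the optimal benefit at scale $\sqrt{n/p}$. This supports the view of Zhu et al. (2022) that the effect of size cannot be separated from that of initialization.

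## Appendix introduction

Appendix A fixes notation. Appendices B and C prove Theorems 1 and 2. Appendix D discusses limitations.

## A Symbols and notation

**Orders.** We write $X\prec Y$ if $X\le\lambda^CY$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $d^Ce^{-\lambda^3}$. Polynomially many such events hold together w.o.p. Set
$$\eta=1/\gamma,\qquad \delta=\eta\gamma_\star\le\lambda^{-C_0},\qquad \rho=\lambda^{-C_1}.$$
Then $\eta\sqrt n\le\delta m$ and $\eta\le\delta\sqrt d\le\delta\sqrt m$. No exponent hidden in $\prec$ depends on $C_0$ or $C_1$. We first take $C_1$ large and then $C_0$ larger.

**Derivatives.** Let $F=f/\gamma$, and let
$$J=\nabla_\theta F\in\mathbb R^p,\qquad H=\nabla^2_\theta F\in\mathbb R^{p\times p},\qquad B=\partial_xJ\in\mathbb R^{p\times d}.$$
Put $A_l=\omega W_l/\sqrt m$ for $2\le l<L$, and $A_L=a^\top/\sqrt m$. Backpropagation gives
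$$v_{L-1}=a/\sqrt m,\qquad b_l=\cos z_l\circ v_l,\qquad v_{l}=A_{l+1}^\top b_{l+1},\qquad J_l=\omega\,b_lh_{l-1}^\top,$$
where $J_l$ is the block of $J$ for $W_l$. We call the coordinates of $z=(z_1,\dots,z_{L-1})$ *phases*.

**Labels.** The functions $F$, $J$ and $H$ are odd in $x$. Replacing $x_i$ by $y_ix_i$, we may assume that all labels equal $1$.

**Good and regular weights.** Put $G_1=\sqrt{d/m}\,W_1$ and $m_1=d$. For $l\ge2$, put $G_l=W_l$ and $m_l=m$. We call $\theta$ *good* if, for every $l$,
$$\|G_l\|_{\max}\le\lambda^2,\qquad\|G_l\|\le3\sqrt m,\qquad\|G_lG_l^\top/m_l-I\|_{\max}\le d^{-1/4}.$$
We call it *regular* if the same holds with the bounds $2\lambda^2$, $4\sqrt m$ and $3\rho$.

By standard Gaussian estimates, w.o.p. $\theta_0$ is good, $\|a\|_{\max}\le\lambda^2$ and $m/2\le\|a\|^2\le2m$. We fix such an $a$ throughout. Define the convex set
$$\mathcal K=\{Z\in\mathbb R^p:\ \|Z_l\|_{\max}\le\rho\ \text{ and }\ \|Z_l\|\le\rho\sqrt m\ \text{ for all }l\}.$$
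If $\theta$ is within distance $1/d$ of a good point, then every point of $\theta+\mathcal K$ is regular.

For regular $\theta$ and $\|x\|\le1$, we have $\|h_l\|\le1$, $\|A_l\|\prec1$, $\|A_l\|_{\max}\prec m^{-1/2}$ and $\|b_l\|\prec1$. Hence $\|J\|\prec1$. All derivatives of $F$ of order at most two are bounded by $d^C$.

## B Proof of convergence and of the perturbation stability

### B.1 Relevant lemmas

In Lemmas 1–3, $\theta$ is any fixed regular point and $x$ is uniform on the sphere.

**Lemma 1** (*phases are equidistributed*). *Let $\psi$ be a polynomial of degree at most two with $|\psi|\le1$ on the sphere. For every integer vector $k=(k_1,\dots,k_{L-1})$ with $0<\|k\|_1\le\lambda^4$, the quantity $\mu(k)=\mathbb E[\psi(x)e^{i\langle k,z(x)\rangle}]$ satisfies $|\mu(k)|\le e^{-\lambda^5}$.*

*Proof.* Set $Q_{L-1}=\lambda^4$ and $Q_{l-1}=\lambda^7Q_l^2$. Take $C_1$ so large that $3\rho Q_1^2\le1/2$. By regularity, every integer vector $\nu$ with $\|\nu\|_1\le Q_1$ satisfies
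$$\tfrac12\|\nu\|^2\le\|G_l^\top\nu\|^2/m_l\le\tfrac32\|\nu\|^2.\tag{5}$$

We prove the following by induction on $l$, for all $\psi$. If $k=(k_1,\dots,k_l,0,\dots,0)$, with $\sum_{s<l}\|k_s\|_1\le\lambda^4$ and $\|k_l\|_1\le Q_l$, then
$$|\mu(k)|\le\exp(-\lambda^5\|k_l\|^2).\tag{6}$$
The lemma follows by taking $l$ to be the last layer with $k_l\ne0$. Note that (6) is trivial for $k_l=0$. For fixed $k_1,\dots,k_{l-1}$, it implies
$$\sum_{\|k_l\|_1\le Q_l}|\mu(k)|\le\Big(\sum_{t\in\mathbb Z}e^{-\lambda^5t^2}\Big)^m\le2.\tag{7}$$

*First layer.* Let $t=\omega\|G_1^\top k_1\|$, so $t\prec\sqrt d$. Conditioning on the coordinate of $x$ along $G_1^\top k_1$ gives
$$\mu(k)=c_d\int_{-1}^1\bar\psi(s)\,e^{its}(1-s^2)^{(d-3)/2}\,ds.$$
Here $c_d\le\sqrt d$, and $\bar\psi$ is a polynomial of degree at most two bounded by $1$ on $[-1,1]$.

Move the contour to the other three sides of the rectangle of height $\tau=t/d$. On the top side $|1-s^2|\le1+\tau^2$, and on the vertical sides $|1-s^2|\le3\tau$. Hence
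$$|\mu(k)|\le C\sqrt d\,\big(e^{-t\tau+d\tau^2/2}+e^{-d}\big)\le 2C\sqrt d\,e^{-t^2/(2d)}.$$
By (5), $t^2/(2d)\ge\lambda^6\|k_1\|^2/4$. This proves (6) for $l=1$.

*Induction step.* Let $k_l\neq0$ and $\alpha=A_l^\top k_l$. Then $\langle k_l,z_l\rangle=Y:=\langle\alpha,\sin z_{l-1}\rangle$. We have $\|\alpha\|_{\max}\le1$, and (5) places $\|\alpha\|^2$ between $\frac12\lambda^6\|k_l\|^2$ and $\frac32\lambda^6\|k_l\|^2$.

Let $N$ be the least even integer above $60\|\alpha\|^2$, so that $N+\lambda^4\le Q_{l-1}$. Let $T$ be the Taylor polynomial of $e^{iY}$ of degree $N-1$ in $Y$. Then $|e^{iY}-T|\le Y^N/N!$.

Regard $Y$ and $T$ as functions of $z_{l-1}$ on the torus. Under the uniform measure, Khintchine's inequality bounds the mean of $Y^N/N!$ by $(e\|\alpha\|/\sqrt N)^N\le e^{-N}$. This function is nonnegative, so all its Fourier coefficients have modulus at most $e^{-N}$. By (7) for layer $l-1$ with $\psi=1$, we get $\mathbb E\,Y^N/N!\le2e^{-N}$ under the true law.

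The Fourier coefficients of $e^{iY}$ are products of Bessel functions, $\prod_j\mathcal J_{\nu_j}(\alpha_j)$. For $|s|\le1$, we have $0<\mathcal J_0(s)\le e^{-s^2/5}$ and $|\mathcal J_\nu(s)|\le1/2\le e^{-s^2/5}$ for $\nu\ne0$. So every Fourier coefficient of $T$ has modulus at most $e^{-\|\alpha\|^2/5}+e^{-N}$.

Replace $e^{iY}$ by $T$ in $\mu(k)$, expand $T$, and apply (7) for layer $l-1$ again. This gives
$$|\mu(k)|\le2\big(e^{-\|\alpha\|^2/5}+e^{-N}\big)+2e^{-N}\le6\exp(-\lambda^6\|k_l\|^2/10),$$
which implies (6). ∎

Let $\mathbb E_*$ denote expectation in the *ideal model*, where the phases are independent, uniform on $[0,2\pi]$, and independent of $x$. The degree of a trigonometric polynomial is the largest $\|k\|_1$ among its frequencies.

**Lemma 2** (*transfer*).

*(i) Let $P=\sum_k\psi_k(x)e^{i\langle k,z\rangle}$ have degree at most $\lambda^4$ in $z$ and at most two in $x$, with $\sum_k\sup|\psi_k|\le e^{C\lambda^4}$. Then $|\mathbb EP-\mathbb E_*P|\le e^{-\lambda^5/2}$.*

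*(ii) Let $P(z)$ be a real trigonometric polynomial of bounded degree with coefficients at most $d^C$. If $\mathbb E_*P^2\le\sigma^2$ and $\sigma\ge d^{-C}$, then $|P(z(x))|\prec\sigma$ w.o.p.*

*Proof.* Part (i) is Lemma 1 applied term by term.

For (ii), we use hypercontractivity on the torus (Weissler, 1980). For $P$ of degree $D$ and $r\ge2$, it gives $(\mathbb E_*|P|^r)^{1/r}\le r^{D/2}(\mathbb E_*P^2)^{1/2}$. Take $r=2\lceil\lambda^3\rceil$ and apply (i) to $P^r$. Then $\mathbb EP^r\le2(r^{D/2}\sigma)^r$, and Markov's inequality concludes. ∎

**Lemma 3** (*one fresh sample*).

*(i) W.o.p., $|F|\prec1$, $\|v_l\|_{\max}\prec m^{-1/2}$, $\|J_l\|_{\max}\prec1/m$, $\|J\|\ge\omega/4$, $\|H\|\prec m^{-1/2}$ and $\|B\|\prec1$.*

*(ii) On the same event, for all $U\in\mathbb R^p$ with $\max_l\|U_l\|\le\sqrt m$,*
$$\|J(x;\theta+U)-J(x;\theta)\|\prec\frac1{\sqrt m}\sum_l\big(\|U_lh_{l-1}\|+\|U_l^\top b_l\|\big),\tag{8}$$
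*where $h_{l-1}$ and $b_l$ are evaluated at $\theta$.*

*(iii) $\|\mathbb Eh_lh_l^\top\|\prec1/m$, $\|\mathbb Eb_lb_l^\top\|\prec1/m$, $\|\mathbb EH^2\|\prec1/m^2$ and $\|\mathbb EBB^\top\|\prec d/m^2$.*

*(iv) $\mathbb E\|\nabla_xF\|\asymp\omega^{L-1}\sqrt d$.*

*Proof.* **Forward and backward vectors.** For $l\ge1$, the coordinates of $h_l$, $v_l$ and $b_l$ are trigonometric polynomials of degree at most $L$. The vector $v_l$ involves only the phases above layer $l$. Hence $\mathbb E_*h_lh_l^\top=I/(2m)$, the matrix $\mathbb E_*b_lb_l^\top$ is diagonal, and
$$\mathbb E_*b_{l,j}^2=\tfrac12\mathbb E_*v_{l,j}^2,\qquad \mathbb E_*v_{l,j}^2=\sum_iA_{l+1}(i,j)^2\,\mathbb E_*b_{l+1,i}^2\quad(l<L-1).\tag{9}$$
By downward induction, these moments are $\prec1/m$. Also $\mathbb E_*F^2\le1$ and $\mathbb Eh_0h_0^\top=I/m$. Lemma 2 now gives the bounds on $F$ and $v_l$ and the first two bounds in (iii).

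W.o.p. $\|h_l\|_{\max}\prec m^{-1/2}$ for all $l\ge0$, which bounds $\|J_l\|_{\max}$. Apply Lemma 2(ii) to $\sum_j\cos2z_{L-2,j}$ and $\sum_ja_j^2\cos2z_{L-1,j}$. It gives $\|h_{L-2}\|^2=\frac12+o(1)$ and $\|b_{L-1}\|^2\ge\frac14-o(1)$ w.o.p. Hence $\|J\|\ge\omega/4$.

**Differences.** Let primes denote values at $\theta+U$. Then
$$z_l'-z_l=\omega U_lh_{l-1}+A_l'(\sin z'_{l-1}-\sin z_{l-1}),$$
$$b_l'-b_l=(\cos z_l'-\cos z_l)\circ v_l+\cos z_l'\circ\Big(\frac{\omega}{\sqrt m}U_{l+1}^\top b_{l+1}+A_{l+1}'^\top(b'_{l+1}-b_{l+1})\Big).$$
The second term is absent for $l=1$ in the first line and for $l=L-1$ in the second.

The first recursion gives $\|z_l'-z_l\|\prec\sum_s\|U_sh_{s-1}\|$. Since $\|v_l\|_{\max}\prec m^{-1/2}$, both $\|b_l'-b_l\|$ and $\|h_l'-h_l\|$ are bounded by the right side of (8). This proves (8).

Letting $U\to0$, the same bound holds for $\|HU\|$. It gives $\|H\|\prec m^{-1/2}$. With the covariance bounds above, it also gives $\mathbb E\|HU\|^2\prec\|U\|^2/m^2$, the exceptional event being negligible.

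Now differentiate in $x$ along a unit vector. We get $\|\dot z_l\|\prec\sqrt m$, hence $\|\dot h_l\|\prec1$ and $\|\dot b_l\|\prec\|v_l\|_{\max}\sqrt m+\|\dot b_{l+1}\|\prec1$. So $\|B\|\prec1$.

**The matrix $\mathbb EBB^\top$.** Coordinate $s$ of $B^\top U$ is $\omega\sum_l\partial_s(b_l^\top U_lh_{l-1})$, where $\partial_s$ is the derivative in the coordinate $x^{(s)}$. Unrolling the recursion for $b_l$ writes $b_l^\top U_lh_{l-1}$ in the form
$$\sum_{j_1,\dots,j_V}c(j_1,\dots,j_V)\prod_{i=1}^Ve_i(j_i),\qquad |c(j_1,\dots,j_V)|\prec m^{-V/2}\,|U_l(j_1,j_2)|.\tag{10}$$
Each factor $e_i(j)$ is the sine or cosine of the phase of neuron $j$ in a fixed layer. The factor $e_1$ belongs to layer $l$, and $e_2$ to layer $l-1$. For $l=1$, we have $e_2(j)=\sqrt d\,x^{(j)}$ instead.

Similarly, $\partial_sz_{r,j}$ is a sum over paths through layers $1,\dots,r-1$, each with $r-1$ cosines and a coefficient $\prec m^{-(r-1)/2}$. So differentiating one trigonometric factor of (10) gives another expression of the form (10), with $V\le2L$.

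Square such an expression and take $\mathbb E_*$. Shifting a phase by $\pi$, or flipping a coordinate of $x$, preserves the ideal model. Therefore a term vanishes unless every neuron and every input coordinate occurs an even number of times. The surviving products have expectation at most $1$ in modulus.

In a surviving term, the $2V$ factors split into $V$ pairs with equal layer and index. Fix one of the boundedly many pairings. It leaves $V$ free indices, each with at most $m$ values. In either copy, $j_1$ and $j_2$ are distinct free indices, because they belong to different layers. Using $|cc'|\le(c^2+c'^2)/2$, the pairing contributes
$$\prec m^{-V}m^{V-2}\|U_l\|_F^2=\|U_l\|_F^2/m^2.$$
Summing over $s$ gives $\prec d\|U\|^2/m^2$.

The only remaining term arises when $\partial_s$ falls on $h_0$. Summed over $s$, it contributes $\omega^2(d/m)\,\mathbb E_*\|U_1^\top b_1\|^2\prec d\|U\|^2/m^2$. Lemma 2(i) completes (iii).

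**Input gradient.** We have $\nabla_xF=\omega G_1^\top b_1$. The rows of $G_l$ have squared norm $\asymp m_l$, so (9) gives $\mathbb E_*\|\nabla_xF\|^2\asymp\omega^{2(L-1)}d$. Hypercontractivity in each coordinate gives $\mathbb E_*\|\nabla_xF\|^4\lesssim(\mathbb E_*\|\nabla_xF\|^2)^2$. Both moments transfer by Lemma 2(i), and Hölder's inequality gives (iv). ∎

**Lemma 4** (*odd increments*). *Let $N_k=N_k(x_1,\dots,x_k)$, $k\le n$, be matrices of dimensions at most $d^C$, with $N_k$ odd in $x_k$. Suppose that, conditionally on any past, $\|N_k\|\le R$ w.o.p., and that $\mathbb EN_kN_k^\top$ and $\mathbb EN_k^\top N_k$ have norm at most $\sigma^2$. Then w.o.p.*
$$\max_{k\le n}\Big\|\sum_{j\le k}N_j\Big\|\prec\sigma\sqrt n+R.$$

*Proof.* The matrices $N_k1\{\|N_k\|\le R\}$ are still odd, so they are martingale differences. By the matrix Freedman inequality (Tropp, 2011), one of their partial sums exceeds $t$ in norm with probability at most $d^C\exp\big(-t^2/(2n\sigma^2+2Rt/3)\big)$. Take $t=2\lambda^3(\sigma\sqrt n+R)$. ∎

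For the rest of Appendix B, fix a good $\theta_0$ and consider the recursion
$$\theta_k=\theta_{k-1}+\eta J(x_k;\theta_{k-1}),\qquad Z_k=\theta_k-\theta_0\qquad(k\le n).\tag{11}$$

**Lemma 5** (*confinement*). *W.o.p., for all $k\le n$ and all $l$, we have $\|Z_{k,l}\|\prec\eta(\sqrt{n/m}+1)$ and $Z_k\in\mathcal K/2$. The same holds if any one step is skipped. Moreover, w.o.p. (11) is the first epoch of (2).*

*Proof.* Stop the recursion when it first leaves $\mathcal K/2$. Every step of the stopped process starts from a regular point, so Lemma 3 applies to it.

For the matrices $\eta J_l=\eta\omega b_lh_{l-1}^\top$, Lemma 4 applies with $R\prec\eta$ and $\sigma^2\prec\eta^2/m$. This gives the stated bound, which is $\prec\delta\sqrt m$. For a single entry, it applies with $R,\sigma\prec\eta/m$ and gives $\|Z_{k,l}\|_{\max}\prec\delta$.

For $C_0$ large compared with $C_1$, the stopped process therefore never leaves $\mathcal K/2$. Skipping a step does not affect the argument.

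Finally, w.o.p. $|f(x_k;\theta_{k-1})|\prec\gamma$ for all $k$, which is below $1$ by (4). So the hinge loss is active at every step of the first epoch, and (2) is (11). ∎

### B.2 Proof of Theorem 1

*(a)* Fix $i$. Let $\theta_k'$ be the run of (11) that skips step $i$, and let $\Delta_k=\theta_k-\theta_k'$. Then $\Delta_i=\eta J(x_i;\theta_{i-1})$, and for $k>i$,
$$\Delta_k-\Delta_{k-1}=\eta\big(J(x_k;\theta_{k-1})-J(x_k;\theta'_{k-1})\big).$$
This increment is odd in $x_k$.

Stop when either run leaves $\theta_0+\mathcal K/2$, or when $\|\Delta_k-\Delta_i\|>\eta$. Before stopping, $\|\Delta_{k-1}\|\prec\eta$. By (8) and Lemma 3(iii), Lemma 4 applies with $R\prec\eta^2/\sqrt m$ and $\sigma\prec\eta^2/m$. It gives $\|\Delta_k-\Delta_i\|\prec\delta\eta$ for the stopped process. With Lemma 5, w.o.p. no stopping occurs, so $\|\Delta_n-\Delta_i\|\le\eta$.

Let $J^0=J(x_i;\theta_0)$. By Lemma 3 at $\theta_0$, w.o.p. $\|J^0\|\ge\omega/4$ and
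$$\sup_{\theta\in\theta_0+\mathcal K}\|J(x_i;\theta)-J^0\|\prec\rho.$$
For $C_1$ large, this supremum is at most $1$. Consequently $\|\Delta_n/\eta-J^0\|\le2$.

The segment from $\theta_n'$ to $\theta_n$ lies in $\theta_0+\mathcal K$. Integrating along it gives
$$F(x_i;\theta_n)-F(x_i;\theta_n')\ge\eta\big(\|J^0\|^2-3\|J^0\|-2\big)\ge3\eta.$$
The point $\theta_n'$ is independent of $x_i$ and is regular w.o.p. So Lemma 3 gives $|F(x_i;\theta'_n)|\prec1$, which is at most $\eta$ by (4). Thus $f_n(x_i)\ge2\gamma\eta=2$ w.o.p. A union bound over $i$ proves (a).

*(b)* Let $\zeta$ be uniform in the unit ball. By rotation invariance,
$$\mathscr P(f_n,\epsilon)=\epsilon\,\gamma\;\mathbb E|\zeta^{(1)}|\;\mathbb E_x\|\nabla_xF(x;\theta_n)\|,\qquad \mathbb E|\zeta^{(1)}|\asymp d^{-1/2}.$$
Since $\theta_n$ is regular w.o.p., Lemma 3(iv) proves (b).

*(c)* Write $J^{(k)}=J(x_k;\theta_{k-1})$. Then
$$\|Z_n\|^2=\eta^2\sum_k\|J^{(k)}\|^2+2\eta\sum_k\langle Z_{k-1},J^{(k)}\rangle.$$
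The first term is $\widetilde\Theta(n\eta^2)$ w.o.p., by Lemma 3(i).

The blocks of $J^{(k)}$ have rank one, so $|\langle Z_{k-1},J^{(k)}\rangle|\prec\max_l\|Z_{k-1,l}\|$. Stop when the bounds of Lemma 5 first fail, and apply Lemma 4. The second term is then $\prec\eta^2\sqrt n(\sqrt{n/m}+1)$, which is $o(n\eta^2)$. Since $\|\theta_0\|\asymp m$, part (c) follows. ∎

## C Proof of the Lipschitz bound

We first replace training by a globally defined map of a Gaussian vector. Condition on $a$ and on an initial $W_1$ that satisfies the conditions for goodness. Write $x_k=g_k/\|g_k\|$ with $g_k\sim\mathcal N(0,I_d)$. Let $\xi$ collect $g_1,\dots,g_n$ and the initial $W_2,\dots,W_{L-1}$. It is a standard Gaussian vector.

Let $\Pi$ be the nearest-point projection onto $\mathcal K$, convolved with a smooth radial probability density supported in the ball of radius $\rho/2$. Then $\Pi$ is smooth and $1$-Lipschitz, takes values in $\mathcal K$, and is the identity on $\mathcal K/2$. Starting from $\tilde Z_0=0$, define
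$$\tilde x_k=\frac{g_k}{\max\{\|g_k\|,\sqrt d/2\}},\qquad \tilde Z_k=\Pi\big(\tilde Z_{k-1}+\eta J(\tilde x_k;\tilde\theta_{k-1})\big),\qquad\tilde\theta_k=\theta_0+\tilde Z_k.$$
We have $\tilde x_k=x_k$ except with probability $e^{-cd}$. So the estimates of Lemma 3 hold for $\tilde x_k$, and Lemma 5 gives $\tilde\theta_n=\theta_n$ w.o.p.

Finally, define the cutoff $\chi=\max\{0,\,1-d\cdot\mathrm{dist}(\theta_0,\text{good points})\}$. It equals $1$ w.o.p., and every $\tilde\theta_k$ is regular when $\chi>0$. Set $q=\lceil\lambda\rceil$.

### C.1 Relevant lemmas

**Lemma 6** (*stability of training*). *If $\theta_0$ is within distance $1/d$ of a good point, then*
$$\mathbb E\big[\|D_\xi\tilde\theta_n\|^{2q}\,\big|\,\theta_0\big]\le d^C.$$

*Proof.* Let $D_k$ be the derivative of $(\tilde Z_k,\theta_0)\in\mathbb R^{2p}$ in $\xi$, and let $S_k=D_kD_k^\top$. Then $\operatorname{tr}S_0^q\le p$. The columns of $D_{k-1}$ that correspond to $g_k$ vanish. With $S=S_{k-1}$, the chain rule therefore gives
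$$S_k=P\big[(I+M)S(I+M)^\top+E\big]P^\top,$$
where $\|P\|\le1$ and
$$M=\eta\begin{pmatrix}H&H\\0&0\end{pmatrix},\qquad 0\preceq E\preceq\frac{4\eta^2}d\begin{pmatrix}BB^\top&0\\0&0\end{pmatrix}.$$
Here $H$ and $B$ are evaluated at $(\tilde x_k;\tilde\theta_{k-1})$.

Condition on the past, which fixes $S$. By oddness, $\mathbb EM=0$. Lemma 3 gives
$$\|\mathbb EMM^\top\|+\|\mathbb EM^\top M\|+\|\mathbb EE\|\prec\frac{\eta^2}{m^2}\le\frac{\delta^2}n,\qquad \|M\|+\|E\|\prec\delta\ \text{ w.o.p.}\tag{12}$$
Always $\|M\|+\|E\|\le d^C$. So the exceptional event contributes at most $d^{Cq}e^{-\lambda^3}$ to the expectations of the $q$-th powers of $I+N$ and $I+N'$ below, which is negligible.

Expanding both sides shows that
$$(I+M)S(I+M)^\top+E\preceq\tfrac12(I+2M)S(I+2M)^\top+\tfrac12(S+2E).$$
The function $\operatorname{tr}X^q$ is increasing and convex on positive semidefinite matrices, and it does not increase under $X\mapsto PXP^\top$. Hence
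$$\operatorname{tr}S_k^q\le\tfrac12\operatorname{tr}\big[(I+2M)S(I+2M)^\top\big]^q+\tfrac12\operatorname{tr}(S+2E)^q.\tag{13}$$
We bound both terms by the inequality of Lieb and Thirring (1976): for $X,Y\succeq0$, $\operatorname{tr}(X^{1/2}YX^{1/2})^q\le\operatorname{tr}(X^qY^q)$.

*First term.* Write $(I+2M)^\top(I+2M)=I+N$. The first trace in (13) is at most $\operatorname{tr}[S^q(I+N)^q]$. W.o.p. $q\|N\|\le1$, and then
$$(I+N)^q\preceq I+qN+q^2N^2,\qquad N^2\preceq C(MM^\top+M^\top M).$$
Also $\mathbb EN=4\,\mathbb EM^\top M$. By (12), for $C_0$ large, the expected first trace is at most $(1+1/n)\operatorname{tr}S^q$.

*Second term.* Let $R=S+I/q$ and $N'=2R^{-1/2}ER^{-1/2}$. The function $(t+1/q)^q-t^q$ is increasing for $t\ge0$, so
$$\operatorname{tr}(S+2E)^q-\operatorname{tr}S^q\le\operatorname{tr}(R+2E)^q-\operatorname{tr}R^q\le\operatorname{tr}\big[R^q\big((I+N')^q-I\big)\big].$$
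W.o.p. $q\|N'\|\le2q^2\|E\|\le1$, and then $(I+N')^q-I\preceq2qN'$. Moreover, $\|\mathbb EN'\|\le2q\|\mathbb EE\|$. Since $(t+1/q)^q\le e\max\{t,1\}^q$, we have $\operatorname{tr}R^q\le e(\operatorname{tr}S^q+2p)$. By (12), the expected increase is at most $(\operatorname{tr}S^q+2p)/n$.

Together, these bounds give $\mathbb E[\operatorname{tr}S_k^q+2p]\le(1+1/n)\,\mathbb E[\operatorname{tr}S_{k-1}^q+2p]$. Therefore $\mathbb E\operatorname{tr}S_n^q\le3ep$. Finally, $\|D_\xi\tilde\theta_n\|^{2q}\le2^q\operatorname{tr}S_n^q$. ∎

Let $\mathcal W=\{\theta:\|W_l\|\le4\sqrt m\text{ for }l\ge2\}$. This convex set contains all regular points.

**Lemma 7** (*uniform concentration of the trained weights*). *Let $\mathcal F$ be a family of at most $e^N$ functions on $\mathcal W$, where $N\ge\lambda$. Suppose each is $1$-Lipschitz and bounded by $d^C$. For every fixed $r$ and large $d$, with probability at least $1-d^{-r}$,*
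$$\max_{\varphi\in\mathcal F}\big|\chi\,\varphi(\tilde\theta_n)-\mathbb E[\chi\,\varphi(\tilde\theta_n)]\big|\le\lambda\sqrt N.$$

*Proof.* Let $\Phi(\xi)=(\chi\,\varphi(\tilde\theta_n))_{\varphi\in\mathcal F}$, read as zero where $\chi=0$. This is a Lipschitz map. Let $\xi'$ be an independent copy of $\xi$. The Maurey–Pisier inequality (Pisier, 1986, Theorem 2.2) states that, for every convex $\Psi$,
$$\mathbb E\,\Psi(\Phi-\mathbb E\Phi)\le\mathbb E\,\Psi\big(\tfrac\pi2D\Phi(\xi)\,\xi'\big).$$

Almost everywhere, every row of $D\Phi$ has norm at most
$$\Gamma=\chi\|D_\xi\tilde\theta_n\|+d^C\,1\{\theta_0\text{ is not good}\}.$$
By Lemma 6, $\mathbb E\Gamma^{2q}\le d^C$. Given $\xi$, the coordinates of $D\Phi(\xi)\xi'$ are at most $e^N$ centered Gaussians of variance at most $\Gamma^2$. Taking $\Psi=\|\cdot\|_{\max}^{2q}$ therefore gives
$$\mathbb E\|\Phi-\mathbb E\Phi\|_{\max}^{2q}\le d^C(CN)^q.$$
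By Markov's inequality, the failure probability is at most $d^C(C/\lambda^2)^q\le d^{-r}$. ∎

### C.2 Proof of Theorem 2

The lower bound follows from Lemma 3(iv), since $\theta_n$ is regular w.o.p.

For the upper bound, let $u$ range over a $1/2$-net of the unit sphere of size at most $5^d$. Let $x$ range over a $d^{-C}$-net of the unit ball, chosen so that there are at most $e^{d\lambda^2}$ pairs $(x,u)$. For regular weights, $\nabla_xF$ is $d^C$-Lipschitz in $x$. So it suffices to show that $|u^\top\nabla_xF(x;\tilde\theta_n)|\prec\sqrt d$ for all these pairs.

The directional derivative equals $t_L$, where
$$t_1=\omega G_1u,\qquad t_{l+1}=A_{l+1}(\cos z_l\circ t_l).$$
Large coordinates of $t_l$ make $t_L$ sensitive to $\theta$, so we clip them. Let $[\cdot]_T$ clip each coordinate to $[-T,T]$, and let $G_1^0$ be the initial value of $G_1$. For levels $T_l\prec1$ chosen below, define the following functions of $\theta$:
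$$s_1=\omega G_1^0u,\qquad s_{l+1}=A_{l+1}\big(\cos z_l\circ[s_l]_{T_l}\big),\qquad \varepsilon_l=\big\|s_l-[s_l]_{T_l}\big\|.$$

On $\theta_0+\mathcal K$, we have $\|t_1-s_1\|\le\omega\rho\sqrt d$ and $\|t_{l+1}-s_{l+1}\|\le\|A_{l+1}\|(\|t_l-s_l\|+\varepsilon_l)$. Since $|s_L|\le T_L+\varepsilon_L$, it follows that, when $\chi>0$,
$$|t_L|\prec\sqrt d+\sum_{l=1}^L\varepsilon_l.\tag{14}$$
It remains to show that $\varepsilon_l(\tilde\theta_n)\prec\sqrt d$ for all $l$ and all pairs.

**First layer.** Take $T_1=\omega\lambda$. For fixed $u$, the quantity $\varepsilon_1$ is an $\omega$-Lipschitz function of the Gaussian matrix $G_1^0$, with mean at most $1$. Gaussian concentration and a union bound give $\varepsilon_1\le1+\omega\lambda\sqrt d$ for all $u$ in the net, w.o.p. We include this event in the conditioning on the initial $W_1$.

**Symmetry.** Let $\iota$ be the map on weights that negates $W_2$. Then $F(-x;\iota\theta)=F(x;\theta)$, and so $J(-x;\iota\theta)=\iota J(x;\theta)$. The map $\Pi$ commutes with $\iota$, and $\chi$ is invariant under $\iota$.

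Now negate the initial $W_2$ and all the $g_k$. This preserves the law of $\xi$ and replaces $\tilde\theta_n$ by $\iota\tilde\theta_n$. For $l\ge2$, we have $z_l(x;\iota\theta)=-z_l(x;\theta)$ and $s_l(\iota\theta)=-s_l(\theta)$. Therefore
$$\mathbb E[\chi\,s_l(\tilde\theta_n)]=0\qquad(2\le l\le L).\tag{15}$$

**Higher layers.** Suppose $T_1,\dots,T_{l-1}\prec1$ have been chosen. On $\mathcal W$, each $z_j$ is Lipschitz in $\theta$ with constant $\prec1$. For two points $\theta,\theta'$ of $\mathcal W$,
$$\|s_l'-s_l\|\le\omega T_{l-1}\|\theta'-\theta\|+4\omega\big(T_{l-1}\|z'_{l-1}-z_{l-1}\|+\|s'_{l-1}-s_{l-1}\|\big).$$
The vector $s_1$ does not depend on $\theta$. By induction, $s_l$ is $\Lambda_l$-Lipschitz on $\mathcal W$, where $1\le\Lambda_l\prec1$ is the same for all pairs $(x,u)$. Set $T_l=\lambda^2\Lambda_l$.

First fix one pair. Apply Lemma 7 to the coordinates of $s_l/\Lambda_l$, with $N=\lambda^2$. By (15), with probability at least $1-2d^{-r}$, we have $\chi=1$ and $\|s_l(\tilde\theta_n)\|_{\max}\le T_l$. On this event $\varepsilon_l=0$. Since $\varepsilon_l\le d^C$ on $\mathcal W$, taking $r$ large gives $\mathbb E[\chi\,\varepsilon_l(\tilde\theta_n)]\le1$.

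Next apply Lemma 7 to the functions $\varepsilon_l/\Lambda_l$ for all pairs at once, with $N=d\lambda^2$. These functions are $1$-Lipschitz, because $\varepsilon_l$ is the distance from $s_l$ to a cube. With probability at least $1-2d^{-r}$,
$$\max_{(x,u)}\varepsilon_l(\tilde\theta_n)\le1+\Lambda_l\lambda^2\sqrt d\prec\sqrt d.$$

Take a union bound over $l$, substitute into (14), and use that $\tilde\theta_n=\theta_n$ w.o.p. We obtain $\mathrm{Lip}(f_n)\prec\gamma\sqrt d$ with probability at least $1-d^{-10}$. ∎

## D Limitation and discussion

The results concern sine activations with a polylogarithmic gain and a fixed output layer. They do not cover the ReLU networks of Zhu et al. (2022), because Lemma 1 relies on periodicity. The hinge loss is used to make the first epoch a martingale and to end training after it. The labels are independent of the inputs, so the theorems describe robust memorization and make no claim about learning a signal.

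The depth is fixed, and our exponents of $\log d$ grow exponentially with it, so the statements are asymptotic. At the critical scale with $p\lesssim nd$, the ratio $\kappa$ is inverse polylogarithmic. We thus reach the boundary of the lazy regime up to logarithms, but do not analyze smaller scales. By (3), smaller scales can improve the Lipschitz constant by at most logarithmic factors as long as the weights stay polynomially bounded.
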